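# Undoing Deception in Data-Driven Linear-Quadratic Control: Exact Decoding and a Sharp Local Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender can mislead an adversary that learns its linear-quadratic attack from data by adding state feedback to the plant while the data are collected. We ask whether this still works when the adversary knows the defender's objective and input channels. Against the existing design it does not: one Riccati equation and one Lyapunov equation return the true plant. We then let the defender know the adversary's decoding rule and re-optimize against it, with the plant ranging over a known compact convex set. If the weight $\gamma$ on deceptive effort exceeds an explicit curvature bound, a rule computed by convex optimal control still recovers every plant exactly. For sets of radius $r\to0$ around a plant whose optimal attack is the defender's target, we find the sharp threshold $\gamma^\star$ for exact recovery. Below it, the least worst-case error of the decoded attack has order $r\exp(-\pi/\sqrt{\gamma^\star/\gamma-1})$, in every dimension. If instead the target is the zero attack and the defender has access to the attack channels, exact recovery is possible for every $\gamma>0$ on small polytopes in general position.

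## I. Introduction

A cipher is expected to remain secure against an opponent who knows how it works. Deception mechanisms for control systems are seldom held to this standard, since their victim is usually assumed to take its observations at face value. Yet a deception obtained by optimization is a predictable function of the secret it protects, and so it carries information about that secret.

We examine this issue for the scheme of Fotiadis, Kanellopoulos, Vamvoudakis and Topcu [1]. There, an adversary learns the optimal linear-quadratic attack on a plant whose state matrix it does not know. The defender temporarily adds a feedback gain, so that the adversary learns the attack for a spoofed plant. The gain minimizes the squared distance of the learned attack from a benign target, plus a quadratic penalty on the gain itself.

Our question is the following. *Is there a learning rule that returns the true optimal attack even when the defender knows the rule and deceives it optimally?*

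Reversing one fixed deception turns out to be easy. The difficulty is that a defender who expects a correction will choose another gain, which calls for another correction. The rule we seek must invert the best response to itself. We construct it from a discounted optimal control problem whose state is the plant matrix. We also prove a matching lower bound, which shows how cheap deception must be before it defeats every rule.

### Related work

Poisoning of data-driven and linear-quadratic controller synthesis is studied in [2]–[4]. As in [1], the learner there does not reason about the manipulator's incentives. Worst-case limits on the use of corrupted data are given in [5]. In our setting the corruption is selected by a known cost, and this is what makes it reversible. Other linear-quadratic models of deception concern an agent's intent or type [6], [7].

Our problem is a costly signaling game in the sense of Spence [8]. For scalar types, separating equilibria are described by an ordinary differential equation [9], and it is well understood that a rational receiver may invert a costly lie [10].

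The closest result is due to Bernheim [11]. In the quadratic case of his scalar model of conformity, full separation is possible exactly when the weight on the receiver's opinion is at most $1/4$. The factor $4$ in our threshold is the counterpart of his constant, and the spiral in his phase-plane argument reappears as a test path in our lower bound. For vector types, the reduction of separation to a first-order partial differential equation with a convexity requirement goes back to Quinzii and Rochet [12], under a different cost structure. Linear or affine rules for strategic data are analyzed in [13]–[15].

These results do not cover the present problem. Here the type is a matrix, and the payoff depends on it nonconvexly through a Riccati equation. The adversary may use any nonlinear rule, and it may penalize the defender along directions of the plant that do not affect the attack. To our knowledge, both the decoder below and the matching error bounds past the threshold are new.

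Our contributions are as follows.

1. We show that every stationary point of the design in [1] reveals the true plant through a closed formula (Proposition 1).
2. On any compact convex set of admissible plants, we construct a decoder that is exact against a best-responding defender if the effort weight exceeds a curvature bound. We bound its error otherwise (Theorem 1). Under a sharp-maximum condition it is exact for every weight (Theorem 2, Corollary 1).
3. On shrinking sets around a plant whose optimal attack is the target, we identify the threshold for exact decoding. Below the threshold, we determine the minimax error up to constant factors (Theorem 3).

*Structure:* Sections II and III fix the notation and the problem. Section IV constructs the decoder, and Section V analyzes the threshold. Section VI discusses the assumptions, Section VII works out an example, and Section VIII concludes. Proofs are in the Appendix.

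## II. Preliminaries

*Notation:* We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\mathrm{Ran}$ for the range, and $W^+$ for the pseudoinverse of $W$. A path is a locally absolutely continuous function of time. We set $e^{-\infty}=0$. The nonzero matrices $B_u\in\mathbb R^{n\times m_u}$ and $B_a\in\mathbb R^{n\times m_a}$ and the weights $Q,R\succ0$ are fixed throughout.

**Definition 1.** A Hurwitz matrix $A$ is *admissible*, written $A\in\mathcal D$, if

$$A^{\mathrm T}P+PA+Q+PB_aR^{-1}B_a^{\mathrm T}P=0\tag{1}$$

has a symmetric solution for which $A_c=A+B_aR^{-1}B_a^{\mathrm T}P$ is Hurwitz. This solution is unique and positive definite. We denote it by $P(A)$ and set $K(A)=R^{-1}B_a^{\mathrm T}P(A)$.

By the implicit function theorem, $\mathcal D$ is open and $P(\cdot)$ is smooth. The derivative $P'$ in a direction $X$ solves

$$A_c^{\mathrm T}P'+P'A_c+X^{\mathrm T}P+PX=0.\tag{2}$$

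## III. Problem Formulation

### A. The Spoofed System

Following [1], consider

$$\dot x=Ax+B_uu+B_aa,\qquad A\in\mathcal D.$$

With $u=0$, the attack maximizing $\int_0^\infty(x^{\mathrm T}Qx-a^{\mathrm T}Ra)\,\mathrm dt$ is $a=K(A)x$. While the adversary gathers data, the defender applies $u=\Lambda x$. The data therefore come from the spoofed matrix $Y=A+B_u\Lambda$. If the adversary ends up with the gain $\hat K$, the defender pays

$$\|\hat K-\bar K\|_{\mathrm F}^2+\mathrm{tr}(\Lambda^{\mathrm T}\Gamma\Lambda),\tag{3}$$

where $\bar K$ is its target. The design in [1] minimizes (3) with $\hat K=K(Y)$.

We write $\Gamma=\gamma\Gamma_0$, where $\Gamma_0\succ0$ is fixed and $\gamma>0$ is the price of deception. Let $W=B_u\Gamma_0^{-1}B_u^{\mathrm T}$. On the space $\mathcal V=\{B_u\Lambda:\Lambda\in\mathbb R^{m_u\times n}\}$ we use the inner product $\langle X_1,X_2\rangle=\mathrm{tr}(X_1^{\mathrm T}W^+X_2)$. Its norm satisfies

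$$|X|^2=\min\{\mathrm{tr}(\Lambda^{\mathrm T}\Gamma_0\Lambda):B_u\Lambda=X\}.$$

Thus presenting $Y$ in place of $A$ costs $\gamma|Y-A|^2$.

The affine space $\mathcal A=A+\mathcal V=Y+\mathcal V$ is visible to the adversary and cannot be altered by the defender. We fix it, and take all interiors and derivatives relative to it. Finally, define

$$f(A)=\|K(A)-\bar K\|_{\mathrm F}^2.$$

### B. The Adversary's Model and Objectives

**Assumption 1.** The adversary has the following information.

1. It identifies $Y$ exactly.
2. It knows $B_u,B_a,Q,R,\Gamma$ and $\bar K$.
3. It knows that $A\in\Theta$, where $\Theta\subset\mathcal A\cap\mathcal D$ is compact and convex with nonempty interior.

A *decoder* is any map $\phi:\mathcal A\to\Theta$. On seeing $Y$, the adversary takes the plant to be $\phi(Y)$ and attacks with $K(\phi(Y))$.

### C. The Defender's Model and Objectives

**Assumption 2.** The defender knows $A$ and $\phi$, and minimizes (3). That is, it chooses $Y\in\mathcal A$ to minimize

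$$J_A(Y)=f(\phi(Y))+\gamma|Y-A|^2.\tag{4}$$

A *response* to $\phi$ is a map $\sigma$ with $\sigma(A)\in\arg\min J_A$ for all $A\in\Theta$. We call $\phi$ *exact* if it has a response and every response satisfies $\phi(\sigma(A))=A$ on $\Theta$.

**Problem 1.** Decide when an exact decoder exists. When none does, estimate

$$\mathcal E(\Theta,\gamma)=\inf_{\phi,\sigma}\ \sup_{A\in\Theta}\|K(\phi(\sigma(A)))-K(A)\|_{\mathrm F},\tag{5}$$

where $\phi$ ranges over decoders and $\sigma$ over responses to $\phi$.

**Remark 1.** Definition (5) breaks the defender's ties in the adversary's favor. Our upper bounds hold for every response, so the results do not depend on this convention.

## IV. Decoder Design

### A. Inverting the Existing Design

For $Y\in\mathcal D$, let $\Pi(Y)$ solve the Lyapunov equation

$$Y_c\Pi+\Pi Y_c^{\mathrm T}+B_aE+E^{\mathrm T}B_a^{\mathrm T}=0,\tag{6}$$

where $Y_c=Y+B_aK(Y)$ and $E=R^{-1}(K(Y)-\bar K)$. This is the multiplier of [1, Theorem 1]. It depends on $A$ and $\Lambda$ only through $Y$, which the adversary observes.

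**Proposition 1.** *We have $\nabla f(Y)=2WP(Y)\Pi(Y)$. If $\Lambda$ is a stationary point of $f(A+B_u\Lambda)+\mathrm{tr}(\Lambda^{\mathrm T}\Gamma\Lambda)$ and $Y=A+B_u\Lambda$, then*

$$A=Y+\gamma^{-1}WP(Y)\Pi(Y).\tag{7}$$

The gradient formula is from [1]. Equation (7) shows that an informed adversary can undo that design with one extra Lyapunov equation, without using $\Theta$. It does not solve Problem 1, because a defender who anticipates (7) faces a different optimization problem.

### B. Proposed Decoder

To motivate the construction, suppose that $\phi$ is exact and that $U(A)=\min J_A$ is differentiable. The envelope theorem gives $\nabla U(A)=2\gamma(A-\sigma(A))$, and hence

$$U=f+\frac{1}{4\gamma}|\nabla U|^2.$$

This is the Hamilton–Jacobi equation of a discounted control problem on the space of plants. We work with that control problem directly, so the proofs need no differentiability of $U$.

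Let

$$\ell=\gamma^{-1}\big(\max_\Theta f-f\big),\qquad \Delta=\max_\Theta f-\min_\Theta f.$$

For a horizon $T\in(0,\infty]$ and a path $Z$ with values in $\Theta$, put

$$I_T(Z)=\int_0^Te^{-t}\big(|\dot Z|^2+\ell(Z)\big)\,\mathrm dt,\qquad S_T(A)=\inf_{Z(0)=A}I_T(Z).$$

Given $Y$, the proposed decoder solves

$$\min_Z\ |Z(0)-Y|^2+I_T(Z)\quad\text{subject to } Z(t)\in\Theta\ \text{for all } t,\tag{8}$$

and returns $\phi_T(Y)=Z(0)$. The next lemma reduces its accuracy to a convexity property. There, $|\cdot|^2$ is taken with respect to any origin in $\mathcal A$.

**Lemma 1.** *Suppose that $S_T+h_0|\cdot|^2$ is convex on $\Theta$ for some $h_0<1$. Then $\phi_T$ is single-valued, is Lipschitz with constant $1/(1-h_0)$, and has a response. Moreover, for all $A\in\Theta$ and $Y\in\mathcal A$,*

$$\gamma(1-h_0)\,|\phi_T(Y)-A|^2\le J_A(Y)-\min J_A+e^{-T}\Delta.\tag{9}$$

The horizon should therefore be as long as convexity permits. Fix $\beta\ge0$ such that

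$$\mathrm d^2f(A)[X,X]\le2\beta|X|^2\qquad\text{for all }A\in\Theta,\ X\in\mathcal V.\tag{10}$$

Such a $\beta$ always exists, and it does not depend on $\gamma$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

1. *If $\gamma\ge4\beta$, then problem (8) with $T=\infty$ is convex, and $\phi_\infty$ is exact and $2$-Lipschitz.*
2. *If $\gamma<4\beta$, let $\nu=\sqrt{4\beta/\gamma-1}$ and*
$$T=\frac2\nu\Big(\arctan\frac1\nu+\arctan\frac1{2\nu}\Big).$$
*Then (8) is convex and $\phi_T$ has a response. Every response satisfies*
$$|\phi_T(\sigma(A))-A|\le2e^3\sqrt{\Delta/\gamma}\;e^{-\pi/\nu}\qquad\text{for all }A\in\Theta.\tag{11}$$

No lower bound on $\gamma$ is needed if $f$ has a sufficiently sharp maximum on $\Theta$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that there are $A_+\in\Theta$ and $\mu_1,\mu_2>0$ with*

$$\mu_1|A-A_+|\le f(A_+)-f(A)\le\mu_2|A-A_+|\qquad\text{for all }A\in\Theta,\tag{12}$$

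*and that $\rho=\max_{A\in\Theta}|A-A_+|$ satisfies $32\beta\mu_2\rho\le\mu_1^2$. Then $\phi_\infty$ is exact and $2$-Lipschitz for every $\gamma>0$.*

**Remark 2.** An exact decoder needs no commitment from the adversary. Its belief is correct on the equilibrium path, and its attack is optimal for that belief, so $(\phi_\infty,\sigma)$ is a separating equilibrium.

The defender nevertheless keeps deceiving. The proof of Lemma 1 gives $|\sigma(A)-A|^2=\ell(A)-S_\infty(A)$. This is positive at every interior point with $\nabla f(A)\ne0$, because a short move along $\nabla f(A)$ improves on the constant path. At such plants the defender pays for the deception and still faces the optimal attack.

## V. Threshold Analysis

We now show that the constant $4$ and the exponent $\pi/\nu$ in Theorem 1 cannot be improved. Fix $A_0\in\mathcal A\cap\mathcal D$, a number $b\in(0,1]$, and a compact convex set $\Omega\subset\mathcal V$ with

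$$\{|X|\le b\}\subseteq\Omega\subseteq\{|X|\le1\}.$$

Consider the sets $\Theta_r=A_0+r\Omega$ for small $r>0$.

Every gain $K(A)$ lies in the subspace $\mathcal K=\{R^{-1}B_a^{\mathrm T}M:M=M^{\mathrm T}\}$. Projecting $\bar K$ orthogonally onto $\mathcal K$ changes (4) only by a constant, so we assume $\bar K\in\mathcal K$. Under the range condition used in [1], only two local situations can then occur.

**Lemma 2.** *If $\mathrm{Ran}(B_a)\subseteq\mathrm{Ran}(B_u)$, then $\nabla f(A_0)=0$ if and only if $K(A_0)=\bar K$.*

In the first situation, the target differs from the optimal attack on $A_0$. This is always so for $\bar K=0$, since $P(A_0)\succ0$ and $B_a\neq0$.

**Corollary 1.** *Let $\mathrm{Ran}(B_a)\subseteq\mathrm{Ran}(B_u)$ and $K(A_0)\ne\bar K$. Let $\Omega$ be a polytope on which the nonzero functional $\langle\nabla f(A_0),\cdot\rangle$ has a unique maximizer. Then there is $r_0>0$ such that $\Theta_r$ has an exact decoder for all $r\le r_0$ and all $\gamma>0$.*

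In the second situation, the target is the optimal attack on $A_0$. Let $\mathcal L:\mathcal V\to\mathbb R^{m_a\times n}$ be the derivative of $K$ at $A_0$. Thus $\mathcal LX=R^{-1}B_a^{\mathrm T}P'$, with $P'$ given by (2). Define

$$\|\mathcal L\|=\max_{|X|=1}\|\mathcal LX\|_{\mathrm F},\qquad\gamma^\star=4\|\mathcal L\|^2.$$

The following is our main result. It requires no range condition.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\Theta=\Theta_r$, and let $K(A_0)=\bar K$.*

1. *If $\gamma>\gamma^\star$, then $\Theta_r$ has an exact decoder for all sufficiently small $r$.*
2. *If $0<\gamma<\gamma^\star$ and $\nu=\sqrt{\gamma^\star/\gamma-1}$, then*
$$c\,e^{-\pi/\nu}\le\liminf_{r\to0}\frac{\mathcal E(\Theta_r,\gamma)}{r\|\mathcal L\|}\le\limsup_{r\to0}\frac{\mathcal E(\Theta_r,\gamma)}{r\|\mathcal L\|}\le2e^3e^{-\pi/\nu},\tag{13}$$
*where $c>0$ depends only on $b$.*

The constants in (13) do not depend on $\gamma$, on the system matrices, or on the dimensions. Deception begins to defeat every decoder at $\gamma^\star$, but its effect just below that point is smaller than any power of $\gamma^\star-\gamma$.

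The lower bound does not follow by restricting the problem to a line. A decoder can push the defender's response far outside $\Theta_r$, for instance along the kernel of $\mathcal L$, and use the resulting effort as a fine. The main step of the proof shows that such fines cannot be arranged in the direction the adversary needs.

## VI. Discussion

### A. On the Admissibility of the Spoofed Plant

In [1] the spoofed matrix must be admissible, because the adversary solves (1) for it. A decoder solves (1) only on $\Theta$, so we did not impose this constraint in (4).

Comparison with $Y=A$ shows that every best response satisfies $\gamma|Y-A|^2\le\Delta$, with or without the constraint. The constraint is therefore inactive whenever the closed $\sqrt{\Delta/\gamma}$-neighborhood of $\Theta$ lies in $\mathcal D$. This holds for large $\gamma$, and also for fixed $\gamma$ and small $r$, so Theorem 3 is unchanged if the constraint is imposed. The claims for all $\gamma>0$ in Theorem 2 and Corollary 1 refer to the unconstrained problem (4).

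### B. On Inexact Optimization and Identification

Exact decoding degrades continuously. In the settings of Theorem 1(1) and Theorem 2, inequality (9) holds with $h_0=1/2$. Suppose that the defender's choice is $\varepsilon$-optimal for (4), and that the adversary estimates $Y$ by a point of $\mathcal A$ at distance at most $\eta$. Then the decoded plant is within $\sqrt{2\varepsilon/\gamma}+2\eta$ of $A$.

### C. On the Choice of the Target

Against a credulous adversary, $\bar K=0$ is the obvious target, and it is the one used in the aircraft study of [1]. Corollary 1 shows that an informed adversary with a sufficiently accurate prior can defeat this target at every price. A target that the adversary considers plausible behaves differently, since it forces an error once $\gamma<\gamma^\star$.

At $\gamma=\gamma^\star$ one may take $\beta=\|\mathcal L\|^2+O(r)$. Theorem 1 then gives $\mathcal E=O(re^{-c'/\sqrt r})$ for some $c'>0$. We do not decide whether the error is zero in this borderline case.

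## VII. Example

Take the scalar system of [1], with $A_0=-1$ and $B_u=B_a=Q=1$, and set $R=4/3$ and $\Gamma_0=1$. Then

$$K(A)=-A-\sqrt{A^2-3/4},\qquad K(A_0)=\tfrac12,\qquad K'(A_0)=1.$$

For $\bar K=1/2$ and $\Theta_r=[-1-r,-1+r]$, the threshold is $\gamma^\star=4$. To first order in $r$, the credulous adversary has worst-case error $r/(1+\gamma)$. Theorem 3 gives the following comparison as $r\to0$.

| $\gamma$ | Credulous adversary | Best decoder |
|---|---|---|
| $4.4$ | $0.185\,r$ | $0$ |
| $3.6$ | $0.217\,r$ | positive, at most $0.0033\,r$ |

In the second row, $\nu=1/3$ and $2e^3e^{-3\pi}<0.0033$.

## VIII. Conclusion

Optimized deceptive feedback reveals the plant to an adversary who knows the objective behind it. When deception is expensive enough, this remains true even if the defender knows the decoder and optimizes against it. Near a plant whose optimal attack is the target, the critical price is $4\|\mathcal L\|^2$, and the proposed decoder is asymptotically minimax up to a constant factor below that price. Secret objectives and dynamic deceptive feedback are not covered by our analysis.

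## Appendix

### Proof of Proposition 1

For $X\in\mathcal V$, equation (6) and equation (2) at $Y$ give

$$\mathrm df(Y)[X]=\mathrm{tr}\big((B_aE+E^{\mathrm T}B_a^{\mathrm T})P'\big)=-\mathrm{tr}\big(\Pi(Y_c^{\mathrm T}P'+P'Y_c)\big)=2\,\mathrm{tr}(X^{\mathrm T}P\Pi).$$

Since $WW^+X=X$, this equals $\langle X,2WP\Pi\rangle$. Stationarity in $\Lambda$ reads $\Gamma\Lambda+B_u^{\mathrm T}P(Y)\Pi(Y)=0$. Substituting into $A=Y-B_u\Lambda$ gives (7). ∎

### Proof of Lemma 1

Consider a sequence of paths in $\Theta$ with bounded cost. On each bounded interval their derivatives are bounded in $L^2$. A subsequence therefore converges locally uniformly, with derivatives converging weakly on bounded intervals, and $I_T$ is lower semicontinuous under this convergence. Hence the infima in (8) and in the definition of $S_T$ are attained.

The value of (8) is the continuous function

$$G(Y)=\min_{A\in\Theta}\{|A-Y|^2+S_T(A)\}.$$

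By strong convexity the minimizer $\phi(Y)=\phi_T(Y)$ is unique, and

$$|A-Y|^2+S_T(A)\ge G(Y)+(1-h_0)|A-\phi(Y)|^2\qquad\text{for all }A\in\Theta.\tag{14}$$

Adding (14) for the pairs $(A,Y)=(\phi(Y_2),Y_1)$ and $(\phi(Y_1),Y_2)$ gives

$$\langle Y_1-Y_2,\phi(Y_1)-\phi(Y_2)\rangle\ge(1-h_0)|\phi(Y_1)-\phi(Y_2)|^2.$$

This proves the Lipschitz bound. Consequently $J_A$ is continuous and coercive, and a response exists. Put $\bar\ell=\max_\Theta\ell=\Delta/\gamma$.

*Step 1: for every $Y\in\mathcal A$,*

$$\ell(\phi(Y))\le G(Y)+e^{-T}\bar\ell.\tag{15}$$

Let $Z$ solve (8). For small $s>0$, consider the advanced path $Z_s(t)=Z(\min\{t+s,T\})$. Its cost satisfies

$$I_T(Z_s)\le e^s\int_s^Te^{-t}\big(|\dot Z|^2+\ell(Z)\big)\,\mathrm dt+(e^s-1)e^{-T}\bar\ell.$$

Since $\frac{\mathrm d}{\mathrm dt}\big(e^{-t}|Z-Y|^2\big)\le e^{-t}|\dot Z|^2$, we also have

$$|Z(s)-Y|^2\le e^s\Big(|Z(0)-Y|^2+\int_0^se^{-t}|\dot Z|^2\,\mathrm dt\Big).$$

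The path $Z_s$ is feasible in (8), so adding these bounds gives

$$G(Y)\le e^s\Big(G(Y)-\int_0^se^{-t}\ell(Z)\,\mathrm dt\Big)+(e^s-1)e^{-T}\bar\ell.$$

Subtract $G(Y)$, divide by $s$, and let $s\downarrow0$ to obtain (15).

*Step 2: for every $A\in\Theta$ there is $Y_A\in\mathcal A$ with*

$$\phi(Y_A)=A,\qquad G(Y_A)\le\ell(A).\tag{16}$$

First let $A$ be interior. The convex function $S_T+|\cdot-A|^2$ has a subgradient at $A$, which we write as $2(Y_A-A)$. The subgradient inequality says that $A$ minimizes $S_T+|\cdot-Y_A|^2$. Thus $\phi(Y_A)=A$.

Let $Z$ solve (8) for $Y_A$, and define the delayed path

$$Z^s(t)=\begin{cases}Y_A+e^{t-s}(A-Y_A),&t\le s,\\ Z(t-s),&t>s.\end{cases}$$

For small $s$ it stays in $\Theta$. Direct integration gives

$$|Z^s(0)-Y_A|^2+\int_0^se^{-t}|\dot Z^s|^2\,\mathrm dt=e^{-s}|A-Y_A|^2.$$

The cost incurred after time $s$ is at most $e^{-s}I_T(Z)$, because the integrand is nonnegative. Therefore

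$$G(Y_A)\le e^{-s}G(Y_A)+\int_0^se^{-t}\ell(Z^s)\,\mathrm dt.$$

Rearranging, dividing by $s$ and letting $s\downarrow0$ gives (16).

These points satisfy $|Y_A-A|^2\le G(Y_A)\le\bar\ell$. For a boundary point $A$, take interior points $A_j\to A$ and a convergent subsequence of $Y_{A_j}$. Continuity of $\phi$, $G$ and $\ell$ gives (16) in the limit.

*Step 3: conclusion.* Let

$$j(Y)=\gamma^{-1}\big(J_A(Y)-\max_\Theta f\big)=|A-Y|^2-\ell(\phi(Y)).$$

By (15) and (14),

$$j(Y)\ge-S_T(A)+(1-h_0)|A-\phi(Y)|^2-e^{-T}\bar\ell.$$

By (16),

$$\min j\le j(Y_A)\le|A-Y_A|^2-G(Y_A)=-S_T(A).$$

Subtracting and multiplying by $\gamma$ proves (9). ∎

### Proof of Theorem 1

Let $\alpha=\max\{\beta/\gamma,1/4\}$. By (10), $\ell+\alpha|\cdot|^2$ is convex on $\Theta$. Take two paths $Z_0,Z_1$ of finite cost, and put $X=Z_1-Z_0$ and $Z_\theta=Z_0+\theta X$ for $\theta\in[0,1]$. Then

$$I_T(Z_\theta)\le(1-\theta)I_T(Z_0)+\theta I_T(Z_1)-\theta(1-\theta)\int_0^Te^{-t}\big(|\dot X|^2-\alpha|X|^2\big)\,\mathrm dt.\tag{17}$$

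We use the classical completion of squares of Legendre and Jacobi. If $h$ solves $-\dot h=h^2-h+\alpha$, then

$$e^{-t}\big(|\dot X|^2-\alpha|X|^2\big)=e^{-t}|\dot X-hX|^2+\frac{\mathrm d}{\mathrm dt}\big(e^{-t}h|X|^2\big).\tag{18}$$

Suppose that the terminal value of $e^{-t}h|X|^2$ vanishes. Then the integral in (17) is at least $-h(0)|X(0)|^2$. If this holds for all pairs of paths and $h(0)<1$, then (8) is convex. If it holds for all pairs of optimal paths, then $S_T+h(0)|\cdot|^2$ is convex.

For item 1, we have $\alpha=1/4$ and take $h\equiv1/2$. The terminal term vanishes because $X$ is bounded. Lemma 1 applies with $h_0=1/2$ and $T=\infty$, and (9) gives exactness.

For item 2, put $\omega=\nu/2=\sqrt{\alpha-1/4}$ and take

$$h(t)=\frac12+\omega\tan\Big(\omega(T-t)-\arctan\frac1\nu\Big).$$

This solution is finite on $[0,T]$, with $h(T)=0$ and $h(0)=3/4$. Lemma 1 gives

$$|\phi_T(\sigma(A))-A|\le2e^{-T/2}\sqrt{\Delta/\gamma}.$$

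Finally, $T/2=(\pi-\arctan\nu-\arctan2\nu)/\nu\ge\pi/\nu-3$, which proves (11). ∎

### Proof of Theorem 2

By Theorem 1 we may assume $\alpha=\beta/\gamma>1/4$. Put $\hat\mu_i=\mu_i/\gamma$ and $\vartheta=\sqrt{2\hat\mu_2\rho}/\hat\mu_1$. The hypothesis gives

$$\vartheta\le\frac1{4\sqrt\alpha}<\frac12.$$

We show that all optimal paths reach $A_+$ by a common finite time.

Let $d=|A-A_+|$. Moving from $A$ to $A_+$ at constant speed in time $s$, and then stopping, costs at most $d^2/s+\hat\mu_2ds/2$. Minimizing over $s$ gives

$$S_\infty(A)\le\sqrt{2\hat\mu_2}\,|A-A_+|^{3/2}.\tag{19}$$

Let $Z$ attain $S_\infty(A)$, and let $m(t)$ be the part of $I_\infty(Z)$ incurred after time $t$. The principle of optimality gives $m(t)=e^{-t}S_\infty(Z(t))$. By (12) and (19), almost everywhere,

$$-\dot m\ge e^{-t}\hat\mu_1|Z-A_+|\ge\hat\mu_1(2\hat\mu_2)^{-1/3}e^{-t/3}m^{2/3}.$$

Also $m(0)^{1/3}\le(2\hat\mu_2)^{1/6}\rho^{1/2}$. As long as $m(t)>0$, integration yields

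$$m(t)^{1/3}\le\hat\mu_1(2\hat\mu_2)^{-1/3}\big(\vartheta-1+e^{-t/3}\big).$$

Hence $m(t)=0$ and $Z(t)=A_+$ for all $t\ge T_0=-3\ln(1-\vartheta)$. With $\omega=\sqrt{\alpha-1/4}$,

$$T_0\le6\vartheta\le\frac{3}{2\sqrt\alpha}<\frac\pi{2\omega}.$$

The difference $X$ of any two optimal paths thus vanishes on $[T_0,\infty)$. Apply (18) on $[0,T_0]$ with $h(t)=\frac12-\omega\tan(\omega t)$, which is finite there. Together with (17), this shows that $S_\infty+\frac12|\cdot|^2$ is convex. Lemma 1 completes the proof. ∎

### Proof of Lemma 2

If $K(A_0)=\bar K$, then $A_0$ minimizes $f$, so the gradient vanishes.

Conversely, suppose that $\nabla f(A_0)=0$, and evaluate $P,\Pi,E$ and $A_c$ at $A_0$. Proposition 1 gives $B_u^{\mathrm T}P\Pi=0$. The range condition then gives $B_a^{\mathrm T}P\Pi=0$. Multiply (6) by $P\Pi P$ and take the trace. The terms containing $E$ vanish, leaving

$$\mathrm{tr}\big((A_c^{\mathrm T}P+PA_c)\Pi P\Pi\big)=0.$$

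By (1), $A_c^{\mathrm T}P+PA_c=-Q+PB_aR^{-1}B_a^{\mathrm T}P$. Therefore $\mathrm{tr}(Q\Pi P\Pi)=0$. Since $P,Q\succ0$, we obtain $\Pi=0$, and (6) reduces to $B_aE+E^{\mathrm T}B_a^{\mathrm T}=0$.

Write $\bar K=R^{-1}B_a^{\mathrm T}M$ with $M$ symmetric. Then

$$f(A_0)=\mathrm{tr}\big(E^{\mathrm T}B_a^{\mathrm T}(P-M)\big)=\tfrac12\mathrm{tr}\big((B_aE+E^{\mathrm T}B_a^{\mathrm T})(P-M)\big)=0.\qquad∎$$

### Proof of Corollary 1

Let $g=\nabla f(A_0)$, and let $X_+$ be the maximizing vertex. For some $\mu_1>0$, the inequality

$$\langle g,X_+-X\rangle\ge2\mu_1|X_+-X|$$

holds at every vertex of $\Omega$. By convexity it holds on all of $\Omega$.

For small $r$ we have $|\nabla f-g|\le\mu_1$ on $\Theta_r$. Integration along segments gives (12) with $A_+=A_0+rX_+$ and $\mu_2=|g|+\mu_1$. Moreover, $\rho\le2r$, and one $\beta$ works for all small $r$. None of these constants depends on $\gamma$, so Theorem 2 applies once $r$ is small enough. ∎

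### An auxiliary lower bound

The next lemma contains the lower bound of Theorem 3 in normalized form. In it, $(\xi,z)$ represents the true plant, $(\eta,\zeta)$ the spoofed plant, and $k$ the distance of the resulting attack from the target.

**Lemma 3.** *For each $b\in(0,1]$ there is $c>0$ with the following property. Let $\alpha>1/4$ and $\delta\ge0$, and let $\mathcal M\subset\mathbb R\times\mathbb R^d\times[0,\infty)$ be compact, where $d\geq0$. Suppose that for every $(\xi,z)$ with $\xi^2+|z|^2\le b^2$, the problem*

$$\min_{(\eta,\zeta,k)\in\mathcal M}\ \alpha k^2+(\xi-\eta)^2+|z-\zeta|^2\tag{20}$$

*has value at most $4\alpha$ and has a minimizer satisfying*

$$k\ge|\xi|-\delta,\qquad\text{and also}\quad k\le|\xi|+\delta\ \text{ if }z=0.\tag{21}$$

*Then $\delta\ge c\exp(-\pi/\sqrt{4\alpha-1})$.*

*Proof.* Call a minimizer satisfying (21) *faithful*. Constants $C$ depend only on $b$ and may change from line to line. Put $\tau=b/(8\sqrt\alpha)<1/4$. For $\xi\in[0,b/2]$ and $j\in\{0,\tau\}$, define

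$$V_j(\xi)=\min_{\mathcal M}\big\{\alpha k^2+(\xi-\eta)^2+(1-j)|\zeta|^2\big\}.$$

Then $V_\tau\le V_0\le4\alpha$.

*Step 1: choice of minimizers.* For $V_0(\xi)$, choose a faithful minimizer $(\eta_0,\zeta_0,k_0)$ of (20) at $(\xi,0)$. It satisfies $k_0\le\xi+\delta$.

For $V_\tau(\xi)$, let $\hat\zeta$ be the second component of any minimizer. Then $|\hat\zeta|\le4\sqrt\alpha$, so $(\xi,\tau\hat\zeta)$ lies in the ball of radius $b$. The identity

$$|\zeta-\tau\hat\zeta|^2=(1-\tau)|\zeta|^2+\tau|\zeta-\hat\zeta|^2-\tau(1-\tau)|\hat\zeta|^2$$

shows that every minimizer of (20) at $(\xi,\tau\hat\zeta)$ also attains $V_\tau(\xi)$. Choose a faithful one, $(\eta_\tau,\zeta_\tau,k_\tau)$. It satisfies $k_\tau\ge\xi-\delta$.

All these choices are functions of $\xi$. Put $p_j=\xi-\eta_j$. Each $V_j$ is Lipschitz and is touched from above at $\xi$ by the quadratic belonging to its minimizer. Hence $V_j'=2p_j$ almost everywhere.

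*Step 2: the deception points toward the target, up to a small error.* Let $w=(\xi,0)$, $y=(\eta_0,\zeta_0)$ and $w'=(1-\tau)w+\tau y$. Since $|y-w|\le2\sqrt\alpha$, the point $w'$ lies in the ball of radius $b$.

Let $(y',k')$ be a faithful minimizer at $w'$, and put $\kappa=\alpha(k_0^2-k'^2)$. Optimality at $w$ gives $\kappa\le|y'-w|^2-|y-w|^2$. Optimality at $w'$ then gives

$$\begin{aligned}\kappa&\ge|y'-w'|^2-|y-w'|^2\\&=(1-\tau)\big(|y'-w|^2-|y-w|^2\big)+\tau|y'-y|^2\ \ge\ (1-\tau)\kappa.\end{aligned}$$

Thus $\kappa\ge0$, that is, $k'\le k_0$. By (21), $|\xi-\tau p_0|\le\xi+2\delta$. Consequently

$$p_0(\xi)\ge-2\delta/\tau,\qquad|p_0(0)|\le2\delta/\tau.\tag{22}$$

*Step 3: effort in the other directions cannot serve as a fine.* Comparing the two minimizers in both problems gives

$$\tau|\zeta_0|^2\le V_0-V_\tau\le\tau|\zeta_\tau|^2.\tag{23}$$

In particular $|\zeta_0|\le|\zeta_\tau|$. Optimality for $V_\tau$ then implies $\alpha k_\tau^2+p_\tau^2\le\alpha k_0^2+p_0^2$. By Step 1,

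$$k_0^2-k_\tau^2\le(\xi+\delta)^2-\max\{\xi-\delta,0\}^2\le4\xi\delta+\delta^2.$$

Using (22) and $1/\tau=8\sqrt\alpha/b$, we obtain

$$p_\tau\le|p_0|+\sqrt\alpha\,\big(2\sqrt{\xi\delta}+\delta\big)\le p_0+C\sqrt\alpha\,\big(\delta+\sqrt{\xi\delta}\big).$$

Let $q(\xi)=\delta\xi+\delta^{1/2}\xi^{3/2}$. Integrating $(V_0-V_\tau)'=2(p_0-p_\tau)$ yields

$$(V_0-V_\tau)(\xi)\ge(V_0-V_\tau)(0)-C\sqrt\alpha\,q(\xi).$$

Apply the upper bound in (23) at $\xi$ and the lower bound at $0$, and divide by $\tau$:

$$|\zeta_\tau(\xi)|^2\ge|\zeta_0(0)|^2-C\alpha\,q(\xi).\tag{24}$$

Now set $H(\xi)=V_\tau(\xi)-(1-\tau)|\zeta_0(0)|^2$. Testing $V_\tau(0)$ with the minimizer chosen for $V_0(0)$, and using (22), gives

$$H(0)\le\alpha k_0(0)^2+p_0(0)^2\le C\alpha\delta^2.\tag{25}$$

From (24) and $k_\tau^2\ge\xi^2-2\xi\delta$, we also have

$$H(\xi)\ge p_\tau(\xi)^2+\alpha\xi^2-C\alpha\,q(\xi)\qquad\text{for all }\xi\in[0,b/2].\tag{26}$$

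Since $H'=2p_\tau$ almost everywhere, this is a scalar differential inequality.

*Step 4: a test path.* Let $\omega=\sqrt{\alpha-1/4}$, and define

$$t_*=\frac{\pi-\arctan2\omega}{\omega},\qquad\lambda=\frac b2e^{-t_*/2},\qquad\xi(t)=\lambda\sqrt\alpha\,e^{t/2}\,\frac{\sin\omega t}{\omega}.$$

This function solves $\ddot\xi-\dot\xi+\alpha\xi=0$ and has $\dot\xi>0$ on $[0,t_*)$. Its endpoint values are

$$\xi(0)=0,\qquad\dot\xi(t_*)=0,\qquad\xi(t_*)=\lambda e^{t_*/2}=b/2.$$

It follows that

$$\int_0^{t_*}e^{-t}(\dot\xi^2-\alpha\xi^2)\,\mathrm dt=\big[e^{-t}\xi\dot\xi\big]_0^{t_*}=0.\tag{27}$$

Because $\dot\xi>0$ on $[0,t_*)$, the chain rule applies to $H(\xi(t))$ almost everywhere. By (26) and $2p_\tau\dot\xi-p_\tau^2\le\dot\xi^2$,

$$\frac{\mathrm d}{\mathrm dt}\big(e^{-t}H(\xi)\big)\le e^{-t}\big(\dot\xi^2-\alpha\xi^2+C\alpha\,q(\xi)\big).$$

Integrate over $[0,t_*]$. Use (27), together with (25) at the initial point and (26) at the final point. After division by $\alpha$,

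$$\lambda^2\le C\Big(\delta^2+e^{-t_*}q(\xi(t_*))+\int_0^{t_*}e^{-t}q(\xi(t))\,\mathrm dt\Big).$$

Here $e^{-t_*}q(\xi(t_*))\le q(\lambda)$. Since $\sqrt\alpha\le\omega+\frac12$, we have $\xi(t)\le\lambda(1+t/2)e^{t/2}$. The integral is therefore at most

$$q(\lambda)\int_0^\infty(1+t/2)^{3/2}e^{-t/4}\,\mathrm dt=Cq(\lambda).$$

We conclude that

$$1\le C\big((\delta/\lambda)^2+\delta/\lambda+(\delta/\lambda)^{1/2}\big).$$

Thus $\delta/\lambda$ is bounded below by a positive constant depending only on $b$. Finally, $\lambda\ge\frac b2e^{-\pi/(2\omega)}$ and $2\omega=\sqrt{4\alpha-1}$. ∎

### Proof of Theorem 3

Since $K(A_0)=\bar K$, we have $\mathrm d^2f(A_0)[X,X]=2\|\mathcal LX\|_{\mathrm F}^2$. Hence (10) holds on $\Theta_r$ with constants $\beta_r\to\|\mathcal L\|^2$ as $r\to0$. Item 1 follows from Theorem 1(1).

For item 2, put $\alpha=\|\mathcal L\|^2/\gamma>1/4$, so that $\nu=\sqrt{4\alpha-1}$.

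*Upper bound.* On $\Theta_r$, the map $K$ has Lipschitz constant at most $\|\mathcal L\|+O(r)$, and $\sqrt{\Delta/\gamma}\le r\sqrt\alpha+O(r^2)$. The diameter of $\Theta_r$ is at most $2r$. Theorem 1(2) therefore gives

$$\limsup_{r\to0}\frac{\mathcal E(\Theta_r,\gamma)}{r\|\mathcal L\|}\le\min\big\{2e^3\sqrt\alpha\,e^{-\pi/\nu},\ 2\big\}.$$

If $\alpha\le1$, the first entry is at most $2e^3e^{-\pi/\nu}$. If $\alpha>1$, then $\pi/\nu<3$, and the second entry is at most $2e^3e^{-\pi/\nu}$.

*Lower bound.* By Taylor's theorem there is a constant $C_1$ such that, for small $r$,

$$\|K(A)-\bar K-\mathcal L(A-A_0)\|_{\mathrm F}\le C_1\|\mathcal L\|r^2\qquad\text{on }\Theta_r.\tag{28}$$

Assume also that $C_1r\le1$. Let $\phi$ be any decoder with a response $\sigma$, and let $\epsilon$ be the supremum in (5) for this pair.

Choose a unit eigenvector $X_1$ of $\mathcal L^*\mathcal L$ for its largest eigenvalue. For $z\perp X_1$,

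$$\|\mathcal L(\xi X_1+z)\|_{\mathrm F}\ge\|\mathcal L\|\,|\xi|,\qquad\text{with equality if }z=0.\tag{29}$$

Introduce the coordinates

$$A=A_0+r(\xi X_1+z),\qquad Y=A_0+r(\eta X_1+\zeta),\qquad k=\frac{\|K(\phi(Y))-\bar K\|_{\mathrm F}}{r\|\mathcal L\|},$$

with $z,\zeta\perp X_1$. Then $J_A(Y)/(\gamma r^2)$ is the objective in (20). Since $\phi$ takes values in $\Theta_r$, (28) gives $k\le2$ for every $Y$. The choice $Y=A$ thus shows that the minimum is at most $4\alpha$.

Let $\mathcal M$ be the closure of the set of triples $(\eta,\zeta,k)$ arising from $Y=\sigma(A)$ with $A\in\Theta_r$. This set is bounded, hence compact. By continuity of the objective, the triple of $\sigma(A)$ minimizes (20) over $\mathcal M$. By (28) and (29), it satisfies (21) with

$$\delta=\frac{\epsilon}{r\|\mathcal L\|}+C_1r.$$

Since $\Omega$ contains the ball of radius $b$, Lemma 3 yields

$$\frac{\epsilon}{r\|\mathcal L\|}\ge c\,e^{-\pi/\nu}-C_1r.$$

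Taking the infimum over $(\phi,\sigma)$ and letting $r\to0$ proves (13). ∎
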